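# The Cost of Transferring Safety Across Contexts in Safe Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian optimization tunes a system without violating unknown constraints. Berkenkamp, Krause and Schoellig extended it to several constraints and to contexts, which are external variables that the learner observes. Their algorithm carries safety information between contexts, but their guarantee leaves this transfer out. We study the cost of competing with everything that safe paths through parameters and contexts can reach. We assume Gaussian noise and one initial parameter that is safe in all contexts, and we measure optimality on an interior box of contexts.

Consider $d$ parameters, $q$ constraints, Hölder smoothness $s>1$, and independent uniform contexts of dimension $p$. The minimax number of experiments for accuracy and safety margin $\epsilon$ is $\epsilon^{-E+o(1)}$, where

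$$E=2+\frac ds+\frac{2p}{\min(s,4)}\ \text{ if }q=1,\qquad E=2+\frac ds+\frac{2p}{\min(s,2)}\ \text{ if }q>p.$$

For $2\le q\le p$ we determine the exponent exactly if $s\le2$, and to within $p/s$ otherwise. For kernel models that are twice differentiable in the context, waiting for contexts multiplies the usual information-capacity bound by at most a factor of order $\epsilon^{-(p+\min(q-1,p))/2}$. A kernel of finite rank attains this factor up to logarithms, for all $p$ and $q$.

## 1 Introduction

A controller that is safe at one payload or wind speed is usually safe at nearby ones. A learner can use this to get around an unsafe range of parameters: it crosses the range in a favourable context and carries the result back to the others. The learner then depends on its environment, because each step must wait for a context in which it can be certified.

We quantify this waiting time. In the worst case it changes the exponent of the sample complexity, and the new exponent can depend on the number of constraints.

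**Related work.** Sui et al. (2015) introduced SafeOpt. Berkenkamp et al. (2016) separated the constraints from the objective and added contexts in the sense of Krause and Ong (2011). Their Theorem 2 treats each context separately. They remark that it omits transfer, and that a tight bound has to depend on the order of the contexts. Fiducioso et al. (2019) and Widmer et al. (2023) applied contextual safe optimization to buildings and legged robots.

When the learner chooses all inputs, Prajapat et al. (2024) removed the size of the reachable set from the SafeOpt bound. What remains is $\epsilon^{-2}$ times a polynomial in the information capacity; see also Hübotter et al. (2024) and Bottero et al. (2024). We use their rule of evaluating safe points whose uncertainty exceeds a threshold.

Lower bounds are known for unconstrained kernel optimization (Scarlett et al. 2017) and for linear contextual bandits with a small initial safety gap (Pacchiano et al. 2024). Losalka and Scarlett (2023) discuss the difficulty of a constraint that stays close to its threshold, a feature that our examples share. We know of no earlier minimax bounds for reachability across contexts that the learner does not choose.

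**Contributions.** We show how far the contextual theorem of Berkenkamp et al. can be improved to include transfer.

- For Hölder functions and uniform contexts, we find the minimax exponent when $q=1$, when $q>p$, and when $s\le2$. This covers every problem with one context variable. Context dimensions count at least twice, and their cost stops decreasing at smoothness 4 with one constraint and at smoothness 2 with many.
- For kernel models that are twice differentiable in the context, we give a guarantee with transfer for any order of contexts.
- We show that $\epsilon^{-2}$ times a polynomial in the information capacity does not suffice in general. For a fixed finite-rank model, each of the constraints $2,\dots,p+1$ adds exactly $1/2$ to the exponent.

Sections 2 and 3 give the setting and tools. Section 4 states the algorithm and results, Section 5 illustrates them, and Section 6 lists what remains open. Section 7 contains the proofs.

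## 2 Problem Statement

Let $\mathcal A=[0,1]^d$, $\mathcal Z=[-2,2]^p$ and $\mathcal X=\mathcal A\times\mathcal Z$, with $d,p,q\ge1$. A *problem* is a tuple $g=(g_0,\dots,g_q)$ of functions on $\mathcal X$. The objective is $f=g_0$. A point is *safe* if $G=\min_{i\ge1}g_i$ is nonnegative there.

At iteration $n$ the learner sees a context $z_n$ and chooses $a_n$. It then observes all $q+1$ functions at $x_n=(a_n,z_n)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

We consider only problems with $G\ge\epsilon$ on $S_0=\{0\}\times\mathcal Z$. Let $x_0=(0,0)$ and $\mathcal Z_0=[-1,1]^p$. The reachable set $\mathcal R_\epsilon(g)$ is the path component of $x_0$ in

$$\{x\in\mathcal A\times\mathcal Z_0:\ G(x)\ge\epsilon\}.$$

The smaller box $\mathcal Z_0$ keeps the boundary of $\mathcal Z$ from acting as further constraints. The baseline is $f^*_\epsilon(z)=\sup\{f(a,z):(a,z)\in\mathcal R_\epsilon(g)\}$.

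Fix $\delta\in(0,1/4]$. An algorithm *succeeds in $n$ iterations* on a class if it returns a rule $\hat a_n$ and, on every problem of the class, both of the following hold with probability at least $1-\delta$:

1. *Safety:* $x_1,\dots,x_n$ are safe, and so is $(\hat a_n(z),z)$ for all $z\in\mathcal Z_0$.
2. *Optimality:* $f(\hat a_n(z),z)\ge f_\epsilon^*(z)-\epsilon$ for all $z\in\mathcal Z_0$.

Our lower bounds use paths with margin $2\epsilon$. They therefore also hold when the baseline is defined by the Lipschitz operator $\bar R_\epsilon$ of Berkenkamp et al., applied on $\mathcal X$.

Throughout, $\epsilon$ is sufficiently small. The constants $c,C>0$ may change from line to line and depend on $d,p,q,\sigma$ and the function class. In the Hölder upper bounds they, and the threshold on $\epsilon$, may also depend on $\delta$.

## 3 Background

### 3.1 Function Classes

A function has $C^s$ norm at most $B$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. The *Hölder class* consists of the problems whose functions all satisfy this bound on $\mathcal X$.

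The *kernel class* consists of the problems for which $(x,i)\mapsto g_i(x)$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a continuous kernel $k\le1$. The information capacity $\gamma_n$ is the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $n$ inputs, with repetition allowed.

### 3.2 Confidence Intervals

Let $\mu_n$, $\sigma_n$ and $\mathbf K_n$ be the mean, standard deviation and kernel matrix of Gaussian process regression with regularizer $\lambda>0$. For adaptively chosen inputs and $\|g\|_k\le B$, with probability at least $1-\delta'$,

$$|g-\mu_n|\le\Big(B+\frac{\sigma}{\sqrt\lambda}\sqrt{\log\det(I+\mathbf K_n/\lambda)+2\log(1/\delta')}\Big)\sigma_n \tag{1}$$

at all inputs and for all $n$ (Abbasi-Yadkori 2012). We also use the standard identity

$$\sigma_n(\cdot)=\sup\Big\{|v(\cdot)|:\ \|v\|_k^2+\lambda^{-1}\textstyle\sum_{\text{data}}v^2\le1\Big\}. \tag{2}$$

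### 3.3 Tools from Geometry

Let $I$ be a compact interval and $\Phi:[0,1]\times I\to I$ continuous. By a theorem of Browder (1960), the set $\{(\tau,t):\Phi(\tau,t)=t\}$ has a connected component that projects onto $[0,1]$. See also Solan and Solan (2021).

A semialgebraic set has *bounded complexity* if it is defined by a bounded number of polynomial equations and inequalities of bounded degree. The following facts hold with bounds that do not depend on the coefficients (van den Dries 1998; Yomdin and Comte 2004).

- **(S1)** Such a set has boundedly many components. Two points of one component are joined in it by a piecewise smooth semialgebraic arc of bounded complexity. Along this arc, a polynomial of bounded degree has boundedly many monotone pieces.
- **(S2)** Quantifier elimination preserves bounded complexity, and a projection of such a set has a section of bounded complexity.
- **(S3)** Such a subset of the unit cube, of dimension at most $j$, meets at most $CR^j$ cubes of the grid with mesh $1/R$.

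## 4 Safe Optimization with Transfer

### 4.1 The Algorithm

The algorithm keeps bounds $l_n^i\le u_n^i$ for each $g_i$, computed from the measurements *recorded* in the first $n$ iterations. Put

$$w_n=\max_{i\ge0}(u_n^i-l_n^i),\qquad S_n=S_0\cup\{x:\ l^i_n(x)\ge0\text{ for all }i\ge1\}.$$

**Algorithm 1.** With the constant $c_1$ from Lemma 3, repeat for $n=0,1,\dots$:

1. Recommend $\hat a_n(z)\in\arg\max\{l_n^0(a,z):(a,z)\in S_n\}$.
2. Choose a target $T_n\subseteq S_n\cap\{w_n\ge c_1\epsilon\}$.
3. Observe $z_{n+1}$. If $(a,z_{n+1})\in T_n$ for some $a$, evaluate such an $a$ and record the result. Otherwise evaluate $a=0$ and discard the result.

The *kernel version* takes an integer $M$. It sets $\Gamma=1+\gamma_{(q+1)M}$ and $\lambda=C(\Gamma+\log(1/\delta))$, and it uses the bounds $\mu_n\pm2B\sigma_n$ and the largest allowed target.

The *Hölder version* uses local polynomial regression. Its target is one ellipsoid of contexts at one parameter, placed where exploration is blocked. Sections 7.2 and 7.6 give the definitions.

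### 4.2 Theoretical Results

Put

$$m=\min(q-1,p),\qquad\kappa=\frac{p+m}2,\qquad E=2+\frac ds+\frac{2m}{\min(s,2)}+\frac{2(p-m)}{\min(s,4)}.$$

**Theorem 1.** *Let $s>1$ and let the contexts be independent and uniform on $\mathcal Z$. Let $n^*$ be the least number of iterations in which some algorithm succeeds on the Hölder class.*

1. *For all $d,p,q$, we have $n^*\ge c\,\epsilon^{-E}\log(1/\delta)$.*
2. *If $q=1$, or $q>p$, or $s\le2$, then $n^*\le\epsilon^{-E}\exp\big(C\sqrt{\log(1/\epsilon)}\big)$.*
3. *In the other cases, the same upper bound holds with $E$ replaced by $2+(d+p)/s+\kappa$, which is at most $E+p/s$.*

*Main idea.* The lower bound uses a corridor whose sections must be certified one after another. A context dimension can serve to fold the corridor. This multiplies the number of sections by $\epsilon^{-1/s}$ and the wait at each section by the same factor. Alternatively, it can serve to narrow the corridor, to width $\sqrt\epsilon$ by curvature or to width $\epsilon$ by one more constraint. The upper bound shows that very narrow places must be rare. Each one forces a derivative matrix to be nondegenerate, and smoothness limits how often this can happen.

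For kernels we need some regularity in the context.

**Assumption 1.** For every $v$ in the unit ball of the RKHS, $\nabla_zv$ is continuous on $\mathcal X$, and each function $v(a,\cdot,i)$ has $C^2$ norm at most $L$.

This holds for the product of a continuous kernel on parameters and outputs with a squared exponential kernel on contexts, or with a Matérn kernel of order $\nu>2$.

A *window* is an ellipsoid in $\mathcal Z$, of any position and orientation, with $m$ semi-axes $c_2\epsilon$ and $p-m$ semi-axes $c_2\sqrt\epsilon$. A *sweep* is a block of consecutive iterations whose contexts hit every window.

**Theorem 2.** *Under Assumption 1 there are constants $c_2,C$ such that the following holds. Suppose that*

$$M\ge C\epsilon^{-2}\,\Gamma\,\big(\Gamma+\log(1/\delta)\big).$$

*For any problem in the kernel class and any contexts, even adaptively chosen ones, with probability at least $1-\delta$ the kernel version is always safe and satisfies optimality after $M$ disjoint sweeps. For independent uniform contexts it succeeds in $CM\epsilon^{-\kappa}$ iterations.*

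*Main idea.* Near a point with margin $\epsilon$, fixing the $q-1$ differences between the constraints narrows at most $m$ directions to width $\epsilon$. The constraints then share a gradient, so half of the remaining ellipsoid is safe.

For the converse, fix continuous $\chi,\omega:[0,1]\to[0,1]$ such that

- $\chi(0)=\chi(1)=0$ and $\chi=1$ on $[\frac25,\frac35]$;
- $\omega=0$ on $[0,\frac25]$ and $\omega=1$ on $[\frac35,1]$.

In Theorem 3 and Section 7.1, $a_1$ denotes the first coordinate of $a$.

**Theorem 3.** *Suppose that the RKHS contains, in each output separately, the functions $1$, $a_1$, $\omega(a_1)$ and $\chi(a_1)\pi(z)$ for all polynomials $\pi$ of degree at most two. Let the contexts be any sequence, deterministic or random, that is independent of the learner and the noise. Then success on the kernel class in $n$ iterations requires*

$$n\ge c\,\epsilon^{-2-\kappa}\log(1/\delta).$$

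With smooth $\chi$ and $\omega$, this applies to independent outputs with products of Matérn kernels. It also applies to a finite-rank kernel spanned by the listed functions. That kernel satisfies Assumption 1 and has $\gamma_n=O(\log n)$. For it, with uniform contexts and fixed $\delta$, Theorems 2 and 3 give

$$c\,\epsilon^{-2-\kappa}\le n^*\le C\epsilon^{-2-\kappa}\log^2(1/\epsilon).$$

## 5 Example

The exponent $2+(d+p)/s$ suffices if the learner may choose its contexts, as noted at the end of Section 7.6. It also suffices if experiments may be unsafe. One then estimates all functions uniformly to within $\epsilon/4$ (Stone 1982) and recommends the best point with estimated margin at least $\epsilon/2$. The larger exponent $E$ therefore comes from the combination of safety and external contexts.

The table uses $d=2$ and $p=1$, the dimensions of the quadrotor experiment of Berkenkamp et al.

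| Smoothness $s$ | Chosen contexts (upper bound) | Uniform contexts, $q=1$ | Uniform contexts, $q\ge2$ |
|---|---|---|---|
| $3/2$ | $4$ | $14/3$ | $14/3$ |
| $2$ | $7/2$ | $4$ | $4$ |
| $4$ | $11/4$ | $3$ | $7/2$ |
| $\to\infty$ | $2$ | $5/2$ | $3$ |

## 6 Conclusion and Future Work

Transfer across external contexts can be guaranteed, at a polynomial cost in the worst case. The lower bounds hold even when the objective is known and linear.

We have not closed the gap in Theorem 1 for $2\le q\le p$ and $s>2$, and we have not found the exact exponent for Matérn RKHS balls. We make no claim about computational efficiency.

## 7 Proofs

### 7.1 Lower Bounds

The first lemma says that a learner must measure each section of a corridor before moving past it. It is a standard change of measure, as in Kaufmann et al. (2016).

**Lemma 1.** *Let $\iota:\mathcal X\to\{0,1,\dots,\infty\}$ assign a level to each point, and fix $j\ge1$. Let $g,g'$ be problems with the same objective such that*

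- *$g'=g$ where $\iota<j$, and $|g'_i-g_i|\le3\epsilon$ everywhere;*
- *every point with $\iota>j$ is unsafe for $g'$;*
- *every $\epsilon$-optimal recommendation for $g$ at $z=0$ has level above $j$.*

*Let $N_j$ count the safe evaluations of level $j$ that precede all evaluations of higher level. If an algorithm succeeds in $n$ iterations on both problems, then*

$$\mathbb E_gN_j\ge\frac{\sigma^2\log(1/\delta)}{18q\epsilon^2}.$$

*Proof.* Put $x_{n+1}=(\hat a_n(0),0)$. Let $\tau$ be the first $t\le n+1$ with $G(x_t)<0$ or $\iota(x_t)>j$, and put $\tau=n+1$ if there is none. The event $\{\iota(x_\tau)>j\}$ has probability at least $1-\delta$ under $g$ and at most $\delta$ under $g'$.

Consider the history up to the choice of $x_\tau$, without its measurement. The relative entropy between its two laws is at most $9q\epsilon^2\,\mathbb E_gN_j/(2\sigma^2)$. By data processing it is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta$. ∎

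To narrow a corridor, split $z=(z^{(0)},z^{(1)},z^{(2)})$ into blocks of dimensions $p_0,p_1,p_2$, with $p_1\le q-1$. Define

$$\pi_i(z)=z^{(1)}_i\quad(i\le p_1),\qquad \pi_i(z)=-\sum_jz^{(1)}_j-|z^{(2)}|^2\quad(p_1<i\le q).$$

All $\pi_i$ vanish when $z^{(1)}$ and $z^{(2)}$ do. The first $p_1+1$ of them sum to $-|z^{(2)}|^2$. Hence $\min_i\pi_i\le0$, and

$$\min_i\pi_i(z)\ge-t\quad\Longrightarrow\quad\|z^{(1)}\|_\infty\le qt\ \text{ and }\ |z^{(2)}|^2\le qt. \tag{3}$$

**Proof of Theorem 3.** Take $(p_0,p_1,p_2)=(0,m,p-m)$. For $z^*\in\mathcal Z_0$ put

$$f=ba_1,\qquad g_i=2\epsilon+b\chi(a_1)\pi_i(z-z^*),\qquad g_i'=g_i-3\epsilon\,\omega(a_1).$$

These functions lie in a fixed finite-dimensional subspace of the RKHS. For a small constant $b>0$, both problems therefore belong to the class, for every $z^*$.

We have $G=2\epsilon$ whenever $a_1\in\{0,1\}$ or $z=z^*$. Thus $f^*_\epsilon=b$ on $\mathcal Z_0$. Assign level 0 to $a_1\le\frac25$, level 2 to $a_1\ge\frac35$, and level 1 to the rest. Lemma 1 applies with $j=1$.

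By (3), a safe point of level 1 has its context in a box around $z^*$ with $m$ sides $C\epsilon$ and $p-m$ sides $C\sqrt\epsilon$. There are at least $c\epsilon^{-\kappa}$ disjoint such boxes. Choose $z^*$ so that its box has the fewest expected hits. Then $\mathbb E_gN_1\le Cn\epsilon^\kappa$, and the claim follows. ∎

**Proof of Theorem 1, part 1.** Take $p_1=m$ if $s>2$, and $p_1=0$ otherwise. Take $p_2=p-m$ if $s>4$, and $p_2=0$ otherwise. We fold a corridor in the $d'=d+p_0$ coordinates $y=(a,z^{(0)})$, at scale $h=C'\epsilon^{1/s}$ with $C'$ large.

*The corridor.* Let $\xi_0,\xi_1$ be the smallest and largest multiples of $2h$ in $[\frac25,\frac35]$. List the points of $2h\mathbb Z^{d'}$ in $(\xi_0,\xi_1)\times[0,1]^{d'-1}$ as a grid path $y_1,\dots,y_\ell$ that runs through the layers of increasing $a_1$. Then $\ell\ge ch^{-d'}$. Extend the path by grid neighbours $y_0$ with $a_1=\xi_0$ and $y_{\ell+1}$ with $a_1=\xi_1$.

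Give labels to the following points of $h\mathbb Z^{d'}$:

- label 0 to those with $a_1\le\xi_0$, and label $\ell+1$ to those with $a_1\ge\xi_1$;
- for $0\le j\le\ell$, label $j$ to $y_j$ and to the midpoint of $y_jy_{j+1}$.

Labelled points at sup-distance at most $h$ have labels that differ by at most one. Indeed, a node is that close to a midpoint only if it is an endpoint of its edge. Two midpoints are that close only if their edges share an endpoint. Among the points strictly between the two half-spaces, only the first and last midpoints are that close to them.

*The problems.* Let $(\varphi_v)_{v\in h\mathbb Z^{d'}}$ be a smooth nonnegative partition of unity, obtained by scaling and translating one bump, with $\varphi_v(y)>0$ only if $\|y-v\|_\infty<h$. Put

$$f=ba_1,\qquad g_i^{(j)}=-\epsilon+3\epsilon\sum_{\mathrm{label}(v)\le j}\varphi_v(y)+b\chi(a_1)\pi_i(z),$$

with $\chi$ smooth, and let $g=g^{(\ell+1)}$. The $C^s$ norms are at most $C\epsilon h^{-s}+Cb\le B$, and all constraints equal $2\epsilon$ on $S_0$.

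For $g$, we have $G=2\epsilon$ along the grid path and on both half-spaces, as long as $z^{(1)}$ and $z^{(2)}$ vanish. The same value holds at $a_1=1$ for all contexts. Thus $f_\epsilon^*=b$.

Let $\iota(x)$ be the least label of a bump that is positive at $x$, or $\infty$ if there is none. If $\iota(x)<j$, all labelled bumps that are positive at $x$ have label at most $j$, so $g^{(j)}(x)=g(x)$. If $\iota(x)>j$, then $\min_{i\ge1}g^{(j)}_i(x)\le-\epsilon$. Hence Lemma 1 applies with $g'=g^{(j)}$ for $1\le j\le\ell$.

*The wait.* At a point of level $j\in\{1,\dots,\ell\}$ we have $\|y-y_j\|_\infty\le2h$ and $\chi=1$. If the point is safe, then by (3) its context lies in a fixed set $Z_j$ of probability at most $Ch^{p_0}\epsilon^{p_1+p_2/2}$.

Every evaluation counted in $N_j$, except the first, occurs when the highest level evaluated so far equals $j$. This level is known before the next context is drawn. Therefore

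$$\sum_{j=1}^\ell(\mathbb E_gN_j-1)\le Cn\,h^{p_0}\epsilon^{p_1+p_2/2}.$$

Lemma 1 now gives

$$n\ge c\,\epsilon^{-2-(d+2p_0)/s-p_1-p_2/2}\log(1/\delta)=c\,\epsilon^{-E}\log(1/\delta).\qquad∎$$

### 7.2 Confidence Bounds

We first define the bounds of the Hölder version. Put

$$\Lambda=\log(1/\epsilon),\qquad 1/h=\lceil(\Lambda/\epsilon)^{1/s}\rceil,\qquad N=\lceil\epsilon^{-2}\Lambda^3\rceil.$$

Divide $\mathcal X$ into *cells* of side $h$. On a cell with centre $x_Q$, let $\phi(x)$ be the vector of monomials of degree below $s$ in $(x-x_Q)/h$. On that cell, each $g_i$ is within $\zeta=Ch^s\le C\epsilon/\Lambda$ of a linear function of $\phi$ with bounded coefficients.

Run ridge regression on the records in each cell, with $V=I+\sum\phi\phi^{\mathsf T}$. Around the estimates, form intervals of radius $\zeta+C\sqrt\Lambda\,\|\phi(x)\|_{V^{-1}}$.

In either version, call a problem of the class *plausible* if it lies in all intervals formed so far. In the Hölder version, $l^i_n$ and $u^i_n$ are the pointwise infimum and supremum over plausible problems. If there are none, the algorithm evaluates and recommends $a=0$ from then on.

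**Lemma 2.**

1. *The kernel version makes fewer than $M$ records if $M$ is as in Theorem 2. The Hölder version makes fewer than $N$ records in each cell.*
2. *With probability at least $1-\delta/2$, the true problem is always plausible.*
3. *The width $w_n$ is continuous and is nonincreasing in $n$. It is the supremum of $|v|$ over a family of functions that are uniformly bounded, as functions of $z$, in $C^2$ (kernel version) or $C^s$ (Hölder version).*

*Proof.* In the kernel version, choose the constant in $\lambda$ so that $\lambda\ge\max(1,\sigma^2)$ and $2\sigma^2(\Gamma+\log(2/\delta))\le B^2\lambda$. At a record, some output has $\sigma_n\ge c_1\epsilon/(4B)$. The record therefore raises $\log\det(I+\mathbf K_n/\lambda)$ by at least $c\epsilon^2/\lambda$. After $M$ records this quantity would be at most $2\Gamma$, which contradicts the choice of $M$. Consequently the bracket in (1), with $\delta'=\delta/2$, never exceeds $2B$. Part 3 follows from (2) and Assumption 1.

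In the Hölder version, a record has $\|\phi\|^2_{V^{-1}}\ge c\epsilon^2/\Lambda$. After $N$ records in one cell we would have

$$c\Lambda^2\le\log\det V\le C\log(1+N)\le C\Lambda,$$

which is impossible for small $\epsilon$.

For part 2, apply (1) with $\lambda=1$ to the polynomial parts, with a union bound over cells and outputs. The bracket is at most $C\sqrt\Lambda$. By Cauchy–Schwarz, the approximation errors in the data change the estimate by at most $\zeta\sqrt N\|\phi\|_{V^{-1}}\le C\sqrt\Lambda\|\phi\|_{V^{-1}}$. For part 3, take the differences of corresponding components of plausible problems. ∎

Call the run *complete* once $w_n\le\epsilon$ on $\mathcal R_\epsilon(g)$. On the event in part 2, all evaluations and recommendations are safe. On that event a complete run also has $\mathcal R_\epsilon(g)\subseteq S_n$. For every $(a,z)\in\mathcal R_\epsilon(g)$ we then get

$$f(\hat a_n(z),z)\ge l^0_n(\hat a_n(z),z)\ge l^0_n(a,z)\ge f(a,z)-\epsilon.$$

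Completeness persists, so it remains to bound the time until it occurs.

### 7.3 Frames and Fronts

We now show that an incomplete run always has an ellipsoid of useful contexts. Fix an order $\alpha\in(1,4]$, with $\alpha=2$ in the kernel version and $\alpha\le s$ in the Hölder version. Fix constants $K\ge16$ and $\eta\le1/K$, to be chosen in Sections 7.4 and 7.5.

Put $r=c_0\sqrt\epsilon$ in the kernel version, with $c_0$ small. Put $r=h^{s/\alpha}\le h$ in the Hölder version. In both cases we may take $r^\alpha/\epsilon$ below any constant that depends on $K$ and $\eta$.

A *frame* is a pair $(x,D)$, where $x=(a,z)\in\mathcal A\times\mathcal Z_0$ and $D$ is a positive definite $p\times p$ matrix with $\|D\|\le r$. For a function $v$ on $\mathcal X$, write

$$v^{x,D}(y)=v(a,z+Dy),\qquad W_n(x,D)=\max_{|y|\le K}w_n^{x,D}(y).$$

Let $\tilde g$ be a plausible problem.

- A frame is *good* if $\tilde G^{x,D}\ge\epsilon/K$ on some ball of radius $1/K$ inside $\{|y|\le K\}$.
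- An *atlas* is a set of good frames with the following property. For each $x\in\mathcal R_{\epsilon/2}(\tilde g)$, some connected subset of the atlas contains a frame at $x_0$ and a frame at $x$.
- A *front* is a frame of the atlas with $W_n=\eta\epsilon$, or the initial frame $(x_0,rI)$ if it has $W_n\ge\eta\epsilon$.

**Lemma 3.** *There is $c_1>0$ such that every front $((a,z),D)$ admits a ball $\mathsf B\subseteq\{|y|\le K\}$ of radius $c_1$ with*

$$\{a\}\times(z+D\mathsf B)\subseteq S_n\cap\{w_n\ge c_1\epsilon\}.$$

*Proof.* First we find a ball $\mathsf B_0$ of radius $1/K$ that maps into $S_n$. For the initial frame, any ball works. Otherwise use the ball from the definition of goodness, on which $l_n^i\ge\tilde g_i-\eta\epsilon\ge0$ for all $i\ge1$.

By Lemma 2, there is a function $v$ with $|v|\le w_n$, bounded $C^\alpha$ norm in $z$, and $\max_{|y|\le K}|v^{x,D}|\ge\eta\epsilon/2$. Let $P$ be the Taylor polynomial of $v^{x,D}$ of degree below $\alpha$. Its error is at most $C(Kr)^\alpha$, so its maximum modulus $\|P\|$ on $\{|y|\le K\}$ is at least $\eta\epsilon/4$.

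By equivalence of norms on polynomials, $|P|\ge c\|P\|$ somewhere in the concentric half of $\mathsf B_0$, and $|\nabla P|\le C\|P\|$ throughout. Both constants are uniform in the position of $\mathsf B_0$. Thus $|P|\ge c\eta\epsilon$ on a ball of constant radius inside $\mathsf B_0$. Subtracting the Taylor error proves the claim. ∎

**Lemma 4.** *If $g$ and $\tilde g$ are plausible and there is no front for an atlas of $\tilde g$, then the run is complete.*

*Proof.* Every frame at $x_0$ has $W_n\le W_n(x_0,rI)<\eta\epsilon$. The function $W_n$ is continuous and omits the value $\eta\epsilon$ on the atlas. By connectedness, $w_n<\eta\epsilon$ on $\mathcal R_{\epsilon/2}(\tilde g)$.

Now follow a path from $x_0$ in $\mathcal R_\epsilon(g)$. It starts with $\tilde G\ge\epsilon$. A first point with $\tilde G=\epsilon/2$ would lie in $\mathcal R_{\epsilon/2}(\tilde g)$ and so have $G\le\epsilon/2+\eta\epsilon<\epsilon$. This is impossible, hence $\mathcal R_\epsilon(g)\subseteq\mathcal R_{\epsilon/2}(\tilde g)$. ∎

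### 7.4 Three Atlases

Each construction places frames at the points $x\in\mathcal A\times\mathcal Z_0$ with $\tilde G(x)\ge\epsilon/2$. Write $v_i=\nabla_z\tilde g_i(x)$. Functions of a symmetric matrix act on its eigenvalues.

**Atlas I** ($\alpha=2$). Put

$$D=\Big(r^{-2}I+\epsilon^{-2}\sum_{i=2}^q(v_i-v_1)(v_i-v_1)^{\mathsf T}\Big)^{-1/2}.$$

Then $|(v_i-v_1)\cdot Dy|\le\epsilon|y|$. On the half-ball where $|y|\le\frac18$ and $v_1\cdot Dy\ge0$, every constraint is at least $\epsilon/2-\epsilon/8-Cr^2\ge\epsilon/4$. The frames are therefore good with $K=16$. They depend continuously on $x$, so they form an atlas.

At least $p-m$ eigenvalues of $D$ equal $r$, and the others are at least $c\epsilon$.

**Atlas II** ($\alpha=\min(s,2)$). This is a truncated form of the Dikin ellipsoid from interior-point methods. Let $Y$ have rows $v_i^{\mathsf T}/\tilde g_i(x)$ for $1\le i\le q$, and put

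$$D=\max(r^{-2},Y^{\mathsf T}Y)^{-1/2}.$$

Then $\|YD\|\le1$. On $|y|\le\frac14$, constraint $i$ is at least $\frac34\tilde g_i(x)-Cr^\alpha\ge\epsilon/4$. Again the frames are good with $K=16$ and continuous in $x$.

**Atlas III** ($q=1$, $s>2$, $\alpha=\min(s,4)$). With one constraint, a large odd Taylor term is harmless, because it is positive on one side. The threshold 4 is familiar from the work of Fefferman and Phong (1978) on nonnegative functions.

For $t\ge\epsilon/2$ put

$$D_t=\max\big(r^{-2},\,|\nabla_z^2\tilde g_1(x)|/t\big)^{-1/2}.$$

Let $P=P_0+P_1+P_2+P_3$ be the Taylor polynomial of $\tilde g_1^{x,D_t}/t$ of degree below $\alpha$, split into homogeneous parts. Then $\|\nabla^2P_2\|\le1$. Using maximum norms on the unit ball, define the continuous function

$$\Psi(x,t)=P_0+\|P_1\|+\|P_3\|.$$

Fix $\theta\in(0,1)$, small in terms of $p$. The atlas consists of all $(x,D_t)$ with $\Psi(x,t)=\theta$.

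*Connectedness.* We have $\Psi(x,\epsilon/2)\ge1>\theta$, and $\Psi(x,t_1)<\theta$ for a large constant $t_1$. Given a path $x(\tau)$, let $\Phi(\tau,t)$ be the projection of $t+\Psi(x(\tau),t)-\theta$ onto $[\epsilon/2,t_1]$. Its fixed points are exactly the solutions of $\Psi=\theta$. Browder's theorem gives a connected set of solutions over the whole path, and hence a connected set of frames.

*Goodness.* The cubic polynomials with $P_0\ge0$, $\|\nabla^2P_2\|\le1$ and $P_0+\|P_1\|+\|P_3\|=\theta$ form a compact set. Each is positive somewhere: far from the origin if $P_3\ne0$, and near the origin otherwise. By compactness there is one $K\ge16$ such that each exceeds $4/K$ on a ball of radius $1/K$ in $\{|y|\le K\}$. On that ball,

$$\tilde g_1^{x,D_t}\ge4t/K-C(Kr)^\alpha\ge\epsilon/K.$$

### 7.5 Counting Thin Fronts

A thin front causes a long wait. We show that in Atlases II and III it also reveals a special point of the *true* problem, and that such points are rare. This matters because $\tilde g$ changes during the run.

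Let $\rho_1\le\dots\le\rho_J<r$ be the eigenvalues of $D$ below $r$. Write $F'$ for the Jacobian of a map on $\mathcal X$, and $\mathrm{sv}_j$ for the $j$th largest singular value.

**Lemma 5.** *Use Atlas II or III, with $\theta$ and $\eta$ sufficiently small. There are $\beta\in(1,3]$ and a list of at most $C\Lambda^q$ maps $F$ on $\mathcal X$, depending only on $g$ and $\epsilon$ and uniformly bounded in $C^\beta$, with the following property.*

*Suppose that $g$ is plausible and that $(x,D)$ is a front with $J\ge1$ for some plausible $\tilde g$. Then there are a listed map $F$, a point $x^*$ within distance $r$ of $x$, and powers of two $C\ge\lambda_1\ge\dots\ge\lambda_J\ge c\epsilon$ such that*

$$|F(x^*)|\le Ch\lambda_J,\qquad \mathrm{sv}_j(F'(x^*))\ge\lambda_j\quad(j\le J), \tag{4}$$

$$H_j:=\lambda_j^{1/(\beta-1)}\ge c\,r^2/\rho_j\quad(j\le J). \tag{5}$$

*Proof.* At such a front, $|g_i^{x,D}-\tilde g_i^{x,D}|\le\eta\epsilon$ on the unit ball. Choose an orthonormal eigenbasis of $Y^{\mathsf T}Y$ for Atlas II, and of $\nabla_z^2\tilde g_1(x)$ for Atlas III. Let $U_j$ be the span of the basis vectors belonging to $\rho_1,\dots,\rho_j$.

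*Atlas II.* Let $b_i$ be the power of two in $(\tilde g_i(x)/2,\tilde g_i(x)]$. It lies between $\epsilon/4$ and $B$. Take

$$F=(\epsilon g_i/b_i)_{1\le i\le q},\qquad\beta=\alpha,\qquad x^*=x.$$

There are at most $C\Lambda^q$ such maps, and $|F(x)|\le C\epsilon$.

Comparing values at $y$ and $-y$ gives $|D(\nabla_zg_i(x)-v_i)|\le2\eta\epsilon$. Hence $(\partial_zF)D$ differs from $\epsilon\,\mathrm{diag}(\tilde g_i(x)/b_i)\,YD$ by at most $8\sqrt q\,\eta\epsilon\le\epsilon/2$ in norm.

For $y\in U_j$ we have $|YDy|=|y|$ and $|Dy|\le\rho_j|y|$. Thus $\mathrm{sv}_j(F'(x))\ge\epsilon/(2\rho_j)$. Round this number down to a power of two to get $\lambda_j$. Then $\epsilon\le4r\lambda_J\le4h\lambda_J$, which gives (4). Since $\epsilon\ge r^\alpha$ and $\alpha\le2$,

$$H_j\ge cr(r/\rho_j)^{1/(\alpha-1)}\ge cr^2/\rho_j.$$

*Atlas III.* Take $F=\nabla_zg_1$ and $\beta=\alpha-1$. Write $D=D_t$ and $\psi=g_1^{x,D}/t$.

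On the unit ball, the Taylor polynomial of $\psi$ differs from $P$ by at most $2\eta+o(1)$. The Taylor remainder of $\psi$ and its first two derivatives are $O(r^\alpha/t)=o(1)$. By equivalence of norms, $e=\psi-P_2$ therefore satisfies

$$|\nabla e|,\ \|\nabla^2e\|\le C_p(\theta+\eta)+o(1)\le\tfrac14$$

on the unit ball, where $C_p$ depends only on $p$.

On $U_J$, the Hessian of $P_2$ is a diagonal matrix $\Sigma$ with entries $\pm1$. Let $\Pi$ be the orthogonal projection onto $U_J$. The map $y\mapsto-\Sigma\Pi\nabla e(y)$ sends the unit ball of $U_J$ into itself, so it has a fixed point $y^*$ by Brouwer's theorem. At this point $\Pi\nabla\psi=0$, and the remaining part of $\nabla\psi$ has norm at most $\frac14$. Put $x^*=(a,z+Dy^*)$. Since $D=rI$ on $U_J^\perp$,

$$|F(x^*)|=t\,|D^{-1}\nabla\psi(y^*)|\le t/r.$$

The compression of $\nabla^2\psi(y^*)$ to $U_j$ has least singular value at least $\frac34$. Since $\nabla_z^2g_1=tD^{-1}(\nabla^2\psi)D^{-1}$, we get $\mathrm{sv}_j(F'(x^*))\ge t/(2\rho_j^2)$. Round down to a power of two to get $\lambda_j$. Then $t/r\le4h\lambda_J$, which gives (4). Since $t\ge r^\alpha/2$ and $\alpha\le4$,

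$$H_j\ge cr(r/\rho_j)^{2/(\alpha-2)}\ge cr^2/\rho_j.$$

In both cases $\lambda_1\le\|F'(x^*)\|\le C$. ∎

To count the points in (4), we follow Yomdin's method of replacing a smooth map by polynomials on successively smaller cubes (see Yomdin and Comte 2004). Put $\bar d=d+p$.

**Lemma 6.** *Let $P$ be a polynomial map of degree at most two on $[0,1]^{\bar d}$, with at most $\max(p,q)$ components. Let $j\ge1$. Then the set*

$$\{x:\ |P(x)|\le C_0/R,\ \ \mathrm{sv}_j(P'(x))\ge\tfrac12\}$$

*meets at most $CR^{\bar d-j}$ grid cubes of side $1/R$, where $C$ is independent of $P$ and of the integer $R$.*

*Proof.* By Cauchy–Binet, some $j\times j$ minor of $P'(x)$ is at least $c\,\mathrm{sv}_1\cdots\mathrm{sv}_j$ in absolute value. The singular values of a submatrix are dominated by those of the matrix, so this submatrix has least singular value at least $c$. It suffices to treat the subset $S$ on which one fixed submatrix has this property.

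Write $x=(u,v)$, where $u\in\mathbb R^j$ corresponds to the columns of that submatrix. By (S1), each fibre $S_v$ has boundedly many components. Two points in one component are joined by an arc along which $P$ has total variation at most $C/R$. Along this arc, $P$ changes at speed at least $c$, so the arc has length at most $C/R$.

Each nonempty fibre is thus covered by boundedly many balls of radius $C/R$ centred in the fibre. By (S2), the centres can be chosen semialgebraically in $v$. They form a set of bounded complexity and of dimension at most $\bar d-j$, and $S$ lies within $C/R$ of it. Now apply (S3). ∎

**Lemma 7.** *For fixed $F$, $J$ and $\lambda_1,\dots,\lambda_J$ as in Lemma 5, the set $\mathcal T$ of points satisfying (4) meets at most*

$$e^{C\sqrt\Lambda}\,h^{-\bar d}\prod_{j\le J}\frac h{H_j}$$

*cells.*

*Proof.* Let $R=\lceil e^{\sqrt\Lambda}\rceil$. Start from the unit cubes that make up $\mathcal X$. As long as the side length $H$ is at least $Rh$, divide each cube into $R^{\bar d}$ subcubes and keep those that meet $\mathcal T$.

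Consider a cube $Q$ of side $H$, and let $j$ be the number of indices $i$ with $\lambda_i\ge RH^{\beta-1}$. We claim that at most $CR^{\bar d-j}$ of its subcubes are kept. This is trivial for $j=0$. Otherwise, let $P$ be a Taylor polynomial of $F$ on $Q$ of degree below $\beta$. On $\mathcal T\cap Q$,

$$|P|\le C(h\lambda_J+H^\beta)\le C\lambda_jH/R,\qquad \mathrm{sv}_j(P')\ge\lambda_j-CH^{\beta-1}\ge\lambda_j/2.$$

Rescale $Q$ to the unit cube and divide $P$ by $\lambda_jH$. Lemma 6 then proves the claim.

Index $i$ saves a factor $R$ at each step with $Rh\le H\le R^{-1/(\beta-1)}H_i$. Since $H_i\le C$, there are at least $\log_R(H_i/h)-C$ such steps. The final cubes have side in $[h,Rh)$, so each meets at most $CR^{\bar d}$ cells. The number of cells is therefore at most

$$C^{1+\log_R(1/h)}\,R^C\,h^{-\bar d}\prod_{i\le J}(h/H_i).$$

Both $\log R$ and $\log_R(1/h)$ are $O(\sqrt\Lambda)$. ∎

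### 7.6 Upper Bounds

**Proof of Theorem 2.** Suppose that $g$ is plausible and the run is incomplete. Apply Lemmas 3 and 4 with $\tilde g=g$ and Atlas I. For small $c_2$, they give a window in which every context causes a record.

There are fewer than $M$ records, so one of any $M$ disjoint sweeps contains none. The bounds are constant during this sweep, and it hits every window. On the event of Lemma 2, the run was therefore already complete.

For uniform contexts, each iteration at which $g$ is plausible and the run is incomplete produces a record with conditional probability at least $c\epsilon^\kappa$. By a binomial tail bound, the probability that the first $CM\epsilon^{-\kappa}$ iterations are all of this kind and produce fewer than $M$ records is at most $e^{-M}\le\delta/2$. ∎

**Proof of Theorem 1, parts 2 and 3.** Use Atlas II if $s\le2$ or $q>p$. Use Atlas III if $q=1$ and $s>2$. Use Atlas I otherwise. In the first two cases, $E=2+d/s+2p/\alpha$.

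At each iteration the Hölder version chooses a plausible $\tilde g$. If there is a front for it, the algorithm chooses one and lets $T_n$ be the set from Lemma 3. Otherwise $T_n$ is empty. All choices are from compact sets and can be made measurably. When a front $(x,D)$ is chosen, the next iteration produces a record with conditional probability $\pi_n=c\det D$.

We bound the sum of $1/\pi_n$ over the records made at iterations that start with $g$ plausible.

*Atlases II and III.* Group the fronts with $J\ge1$ by the data $(F,J,\lambda_1,\dots,\lambda_J)$ from Lemma 5. There are at most $C\Lambda^{p+q}$ groups. Within a group, (5) gives

$$\frac1{\pi_n}\le Cr^{-(p-J)}\prod_{j\le J}\frac{H_j}{r^2}.$$

Each record of the group lies within $(K+1)h$ of a point satisfying (4), and each cell holds fewer than $N$ records. By Lemma 7, and since $r\le h$, the group contributes at most

$$Ne^{C\sqrt\Lambda}\,h^{-d}(hr)^{-(p-J)}r^{-2J}\le Ne^{C\sqrt\Lambda}\,h^{-d}r^{-2p}.$$

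The fronts with $J=0$, including the initial frame, contribute at most $CNh^{-d-p}r^{-p}$, which obeys the same bound. The whole sum is thus at most

$$\mathcal W=\epsilon^{-2-d/s-2p/\alpha}\,e^{C\sqrt\Lambda}.$$

*Atlas I.* There are at most $CNh^{-d-p}$ records, and $\pi_n\ge c\epsilon^mr^{p-m}$. The sum is at most $\mathcal W=\epsilon^{-2-(d+p)/s-\kappa}e^{C\sqrt\Lambda}$.

Let $I_n$ indicate that $g$ is plausible after $n$ iterations and a front is chosen. Both $I_n$ and $\pi_n$ are determined before the next context is drawn. Hence

$$\mathbb E\sum_nI_n=\mathbb E\sum_{n:\,I_n=1}\frac{\mathbf 1\{\text{iteration }n+1\text{ is recorded}\}}{\pi_n}\le\mathcal W.$$

By Markov's inequality and Lemma 2, with probability at least $1-\delta$ the problem $g$ is always plausible and some $n\le2\mathcal W/\delta$ has no front. The run is then complete by Lemma 4. ∎

If the learner chooses the contexts, it can hit every nonempty target at once. The run is then complete after $CNh^{-d-p}=\epsilon^{-2-(d+p)/s-o(1)}$ iterations, as stated in Section 5.

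## References

Abbasi-Yadkori Y (2012) *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.

Berkenkamp F, Krause A and Schoellig AP (2016) Bayesian optimization with safety constraints: safe and automatic parameter tuning in robotics. arXiv:1602.04450.

Bottero AG, Luis CE, Vinogradska J, Berkenkamp F and Peters J (2024) Information-theoretic safe Bayesian optimization. arXiv:2402.15347.

Browder FE (1960) On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae* 4: 183–191.

Fefferman C and Phong DH (1978) On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences* 75.

Fiducioso M, Curi S, Schumacher B, Gwerder M and Krause A (2019) Safe contextual Bayesian optimization for sustainable room temperature PID control tuning. *IJCAI*.

Hübotter J, Sukhija B, Treven L, As Y and Krause A (2024) Transductive active learning: theory and applications. arXiv:2402.15898.

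Kaufmann E, Cappé O and Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17.

Krause A and Ong CS (2011) Contextual Gaussian process bandit optimization. *NIPS*.

Losalka A and Scarlett J (2023) Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*. arXiv:2211.01561.

Pacchiano A, Ghavamzadeh M and Bartlett P (2024) Contextual bandits with stage-wise constraints. arXiv:2401.08016.

Prajapat M, Köhler J, Turchetta M, Krause A and Zeilinger MN (2024) Safe guaranteed exploration for non-linear systems. arXiv:2402.06562.

Scarlett J, Bogunovic I and Cevher V (2017) Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Solan E and Solan ON (2021) Browder's theorem through Brouwer's fixed point theorem. arXiv:2107.02428.

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

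Sui Y, Gotovos A, Burdick J and Krause A (2015) Safe exploration for optimization with Gaussian processes. *ICML*.

van den Dries L (1998) *Tame Topology and O-minimal Structures.* Cambridge University Press.

Widmer D, Kang D, Sukhija B, Hübotter J, Krause A and Coros S (2023) Tuning legged locomotion controllers via safe Bayesian optimization. *CoRL*.

Yomdin Y and Comte G (2004) *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834, Springer.
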